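# The Price of a Hidden Preference: Near-Optimal Customization on a Given Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-aware multi-objective bandits, a learner sees the reward vector of each recommendation and the user's overall rating, and must infer the user's hidden preference. It can learn by varying among good arms, by exploiting the randomness of the rewards, or by deliberately recommending dominated arms. We ask what the best combination costs for a typical user, on a given set of arms. We determine this cost up to factors polynomial in the number of objectives and logarithmic in the other parameters. The answer covers every horizon, every bounded reward distribution and every well-conditioned set of arms, without gap assumptions. In a large population, one index policy attains it without knowing the arms or the population. For $K$ evenly spaced arms on a round front, with $D$ objectives and reward noise $\sigma$, the cost per user is $\tilde\Theta(\min\{K^{2/(D-1)},\sigma^{-2},\sqrt T\})$. On a three-arm instance it is $\tilde\Theta(T^{1/6})$, while the existing optimistic algorithm, and every algorithm that stays on the Pareto front, pays $\tilde\Omega(\sqrt T)$.

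## 1 Introduction

In a multi-objective multi-armed bandit, each arm returns a vector of $D$ rewards, and the classical goal is to play Pareto-optimal arms (Drugan and Nowé 2013). Cao, Shi and Shroff (2025) introduced the preference-aware version, PAMO-MAB, in which each of $N$ users weighs the objectives differently. In its hidden-preference case, a hotel guest scores price, location and service, and also gives an overall rating. The platform must infer her weights from these numbers. Their algorithm PRUCB-HP has regret $\tilde O(\sqrt{KT})$ per user over $T$ rounds, plus a term independent of $T$.

That work distinguishes *local* exploration, which learns the arms, from *global* exploration, which learns a preference. All users share the cost of the first. The second is paid again for every new user, so it is the main cost in a large population. The same work observes that a dominated arm can reveal more about a preference than a Pareto-optimal one. A platform might therefore gain by recommending a hotel that it knows to be worse in every respect.

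Existing theory does not say how much such exploration is worthwhile. One line of research gives minimax bounds, which describe the hardest user. Another gives gap-dependent bounds, which are sharp only once $T$ is large compared with the inverse gaps (see Appendix A). In a diverse population some users are always nearly indifferent between two arms, while few are as hard as the hardest. Section 5 shows that both kinds of bound can miss the population's regret by a power of $T$. We therefore ask:

*(1) Given the arms, how much does it cost to learn a typical user's hidden preference? (2) Can one algorithm pay only this much, whatever the arms are?*

Our contributions are as follows.

- We define an *exploration price* $\Psi_T(\theta)$ for each preference $\theta$. If preferences are slightly perturbed at random, every algorithm pays essentially this price on average, even if it knows the arms and the population (Theorem 1).
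- We give an index policy that pays essentially this price for arbitrary users, plus a shared cost for learning the arms (Theorem 2). It is therefore nearly Bayes-optimal for all such populations at once, when they are large (Corollary 1).
- We evaluate the price in three cases. Under the variance assumption of Cao et al., it is polylogarithmic in $T$. On a round front it follows the three-way minimum above. Finally, one dominated arm can reduce regret from $\sqrt T$ to $T^{1/6}$, and PRUCB-HP misses this gain.

## 2 Problem Formulation

There are $N$ users, $K$ arms, $D\ge2$ objectives and $T$ rounds. All arms are available in every round. Within a round the users are served one after another, and feedback is immediate.

**Assumption 1 (Rewards).** Each pull of arm $i$ returns an independent vector $r\in[0,1]^D$ from a fixed distribution with mean $\mu_i$.

**Assumption 2 (Preferences).** In round $t$, user $n$ draws a preference $c^n_t$ from a fixed distribution on $\mathcal C=\{c\ge0:\|c\|_1\le1\}$ with mean $\bar c^n$. These draws are independent of each other and of the rewards.

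After choosing $a^n_t$, the learner observes $r$ and the overall rating $g=(c^n_t)^\top r$. We do not require independent coordinates or a lower bound on reward variances.

**Regret.** For $\theta\in\mathbb R^D$, let
$$F(\theta)=\max_i\theta^\top\mu_i,\qquad \Delta_i(\theta)=F(\theta)-\theta^\top\mu_i .$$
Each $\Delta_i$ is convex, and $0\le\Delta_i(\theta)\le\|\theta\|_1$. The regret of user $n$ is $R^n(T)=\mathbb E\sum_t\Delta_{a^n_t}(\bar c^n)$, and $R(T)=\sum_nR^n(T)$.

**Information.** Following the weighted least squares estimator of Cao et al., we normalize an observation to $x=r/\|r\|_2$ and $y=g/\|r\|_2$. Both are zero if $r=0$. The information matrix of arm $i$ is $J_i=\mathbb E[xx^\top]$. Since $\|r\|_2^2\le D$,
$$J_i\succeq \tfrac1D\,\mathbb E[rr^\top]\succeq\tfrac1D\,\mu_i\mu_i^\top. \tag{1}$$
For a distribution $p$ over arms, a subscript $p$ denotes the average, as in $J_p=\sum_ip_iJ_i$.

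**Definition 1 (Exploration price).** For real $s>0$, let
$$\psi_s(\theta)=\inf_p\ \sup\{\Delta_p(\theta+z):\ z\in\mathbb R^D,\ s\,z^\top J_pz\le1\},\qquad \Psi_T(\theta)=\sup_{0<s\le T}s\,\psi_s(\theta).$$

Thus a mixture $p$ is charged for every preference that $s$ rounds of $p$ cannot distinguish from $\theta$. We call the corresponding $z$ *admissible*. The quantity $\psi_s$ is nonincreasing in $s$. It is a quadratic version of the constrained decision-estimation coefficient of Foster, Golowich and Han (2023), evaluated at a single reference model.

Write $*$ for an optimal arm at $\theta$, and let $\Delta_{\min}(\theta)=\min_{i\ne *}\Delta_i(\theta)$. The price is at most the two standard bounds.

**Proposition 1.** For all $s>0$, $\ s\psi_s(\theta)\le\min\{6D\sqrt s,\ 18D^2/\Delta_{\min}(\theta)\}$.

The proof is in Appendix B. Throughout, $L=\log(3DKNT)$, $\ell=\log(3DT)$ and $\|z\|_V^2=z^\top Vz$. A tilde hides factors polynomial in $D$ and $L$.

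## 3 A Lower Bound

No lower bound can hold for each user separately, since an algorithm may guess one user's best arm. We therefore perturb the users and leave the arms arbitrary.

**Definition 2 (Smoothed population).** Let $b=3\sqrt\ell$ and $\tau>0$. Choose any centres $c^n_0$ with $c^n_0+[-2\tau b,2\tau b]^D\subseteq\mathcal C$. Set
$$\bar c^n=c^n_0+\tau Z^n_0,\qquad c^n_t=\bar c^n+\tau Z^n_t\quad(1\le t\le T),$$
where all coordinates of all the $Z$'s are independent standard normals conditioned on $[-b,b]$. Regret is also averaged over the $\bar c^n$.

These preferences satisfy all the preference assumptions of Cao et al. Let $V^n_t=I+\sum_{k\le t}x^n_k(x^n_k)^\top$ be the Gram matrix of user $n$. The main step shows that a learner's past recommendations must also be good for the preferences that it has not ruled out.

**Lemma 1.** Let $\gamma=\tau/(8\sqrt{D\ell})$. On a smoothed population, every algorithm satisfies, for all $n$ and $t\le T$,
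$$\mathbb E\max_{\|z\|_{V^n_t}\le\gamma}\ \sum_{k\le t}\Delta_{a^n_k}(\bar c^n+z)\ \le\ 8R^n(T)+12 .$$

Let $\kappa=\max_p\lambda_{\min}(J_p)\le1$. By (1), $\kappa$ is bounded below whenever some $D$ arms, dominated or not, have well-conditioned means.

**Theorem 1.** There is a universal constant $C$ with the following property. For any arms with $\kappa>0$, any smoothed population, and any algorithm, even one that knows the reward distributions, the centres and $\tau$,
$$R^n(T)\ \ge\ \frac{\tau^2}{CD\ell^2}\,\mathbb E\,\Psi_T(\bar c^n)-\frac{D\ell}{\kappa}\qquad\text{for every }n.$$

See Appendix C for both proofs. The usual change of measure finds one bad alternative for each preference. This does not bound an average, because those alternatives could all lie in a very small set. We instead evaluate the whole regret under the final posterior and use convexity.

## 4 General Case with Hidden Preference

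### 4.1 Challenges

**The best mixture is unknown.** The distribution $p$ in Definition 1 depends on the preference we are trying to learn. The learner needs to know how costly each arm is before it can choose where to obtain information.

**Local and global uncertainty interact.** A poorly estimated arm can look like a close competitor. This could trigger expensive preference exploration that the true Pareto front does not require.

### 4.2 The Algorithm

For each arm, the learner keeps three statistics shared by all users: the number of pulls $m_i$, the empirical mean $\hat\mu_i$, and the sum $W_i$ of $xx^\top$ over its pulls. Set
$$w_i=\sqrt{L/m_i},\qquad \lambda=8DL,\qquad \tilde J_i=(2W_i+\lambda I)/m_i .$$
From the current user's own past data, it forms
$$V=I+\sum xx^\top,\qquad \hat c=V^{-1}\sum yx,\qquad \mathcal E=\{\theta\in\mathcal C:\|\theta-\hat c\|_V\le\beta\},\qquad\beta=2\sqrt{DL}.$$

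**Key design I: regret per unit of information.** Define a pessimistic gap and an optimistic information gain:
$$U_i=\max_j\max_{\theta\in\mathcal E}\{\theta^\top(\hat\mu_j-\hat\mu_i)+w_i+w_j\},\qquad \iota_i=\operatorname{tr}(V^{-1}\tilde J_i).$$
The learner minimizes $U_i/(\iota_i+1/T)$. The term $1/T$ makes it stop paying for information that cannot repay its cost within the horizon. Unlike in standard information-directed sampling, the gap is not squared.

**Key design II: a relative test for local exploration.** An arm is pulled first if its estimation error is comparable to its own pessimistic gap. When no such arm exists, the errors in the arms turn out to cost only a constant factor.

> **Algorithm 1: Regret per Information (RPI).** For each round and each user, apply the first applicable rule and then update the statistics.
>
> 1. If some arm has never been pulled, pull it. Otherwise, if $\mathcal E$ is empty, pull any arm.
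> 2. *Local step.* If some arm has $U_i\le8w_i$, pull it.
> 3. *Global step.* Pull an arm minimizing $U_i/(\iota_i+1/T)$.

Each decision requires at most $K^2$ convex programs in dimension $D$.

### 4.3 Theoretical Results

Let $\mathcal G$ be the event that, at all times, for all users and all arms with $m_i\ge1$,
$$\bar c^n\in\mathcal E,\qquad\|\hat\mu_i-\mu_i\|_\infty\le w_i,\qquad J_i\preceq\tilde J_i\preceq4J_i+3\lambda I/m_i .$$
Consider a global step for a user with mean preference $\theta$. Measure her remaining uncertainty by
$$G=\max_{\|z\|_V\le4\beta}\Delta_*(\theta+z).$$
The first lemma says that the learner already knows all gaps accurately enough.

**Lemma 2.** On $\mathcal G$, at a global step, $U_i\le2\Delta_i(\theta)+2G$ for every arm $i$.

This lets us compare the algorithm's choice with the unknown best mixture.

**Lemma 3.** On $\mathcal G$, at a global step,
$$\min_i\frac{U_i}{\iota_i+1/T}\le128\beta^2\big(\Psi_T(\theta)+1\big).$$

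**Theorem 2.** Under Assumptions 1 and 2, for arbitrary arms and users, RPI has
$$R(T)=O\Big(D^2L^2\sum_{n=1}^N\big(\Psi_T(\bar c^n)+1\big)+\sqrt{LKNT}+D^4L^3K\sqrt T\Big).$$

The first term is the cost of learning preferences. The second is the cost of learning the arm means, and the third is that of learning the information matrices. Appendix D contains the proofs.

For a smoothed population, let $\Phi_T=1+\frac1N\sum_n\mathbb E\Psi_T(\bar c^n)$. Let $R^\star(T)$ be the infimum of the regret over algorithms that know the reward distributions, the centres and $\tau$. Substituting Theorem 1 into Theorem 2 answers both of our questions.

**Corollary 1.** On every smoothed population, RPI has
$$R(T)=\tilde O\big(\tau^{-2}(R^\star(T)+N/\kappa)+\sqrt{KNT}+K\sqrt T\big).$$
If $\tau,\kappa=\tilde\Omega(1)$ and $N\ge KT$, then both $1+R(T)/N$ and $1+R^\star(T)/N$ are $\tilde\Theta(\Phi_T)$.

**Remark 1.** The hidden factors do not depend on the gaps, the curvature of the front or the reward variances, and they depend on $K$ only logarithmically. RPI does not use $\tau$, $\kappa$ or the centres.

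## 5 Special Cases

The proofs for this section are in Appendix E.

**Random rewards.** Cao et al. assume independent reward coordinates with variances at least some $\sigma^2>0$. This randomness supplies information at no cost.

**Proposition 2.** If every reward covariance is at least $\sigma^2I$, then every smoothed population has $\Phi_T=O(D^2\ell/(\tau\sigma^2))$.

RPI then has regret $\tilde O(N/(\tau\sigma^2)+\sqrt{KNT}+K\sqrt T)$. On such populations, the term linear in $N$ falls from $N\sqrt{KT}$ to $N$ times a polylogarithm, with no gap condition.

In the next two cases $D$ is fixed, and constants and powers of logarithms may depend on it. All centres equal $\mathbf 1/(2D)$, and $\tau=1/(48D\sqrt\ell)$.

**A round front.** Let $\mathcal U$ be the set of unit vectors whose coordinates are all at least $1/(2\sqrt D)$. Index the arms by a maximal $h$-separated subset of $\mathcal U$, where $h$ is below a small constant. Thus $K=\Theta(h^{-(D-1)})$. Arm $v$ returns $v/2+\sigma\zeta$, where $\zeta$ is uniform on $\{\pm1\}^D$ and $0\le\sigma\le1/(8\sqrt D)$.

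**Proposition 3.** For these arms, $\kappa=\Omega(1)$ and
$$\Phi_T=\tilde\Theta\big(\min\{K^{2/(D-1)},\ \sigma^{-2},\ \sqrt T\}\big).$$

In particular, the dependence on $\sigma$ in Proposition 2 is tight. The exponent of $K$ decreases as objectives are added.

**A dominated arm.** Let $D=2$ and $h=1/(8\sqrt T)$, and take the deterministic rewards
$$\mu_1=(\tfrac34+h,\tfrac34-h),\qquad\mu_2=(\tfrac34-h,\tfrac34+h),\qquad\mu_3=(\tfrac12,0).$$
Both other arms dominate arm 3.

**Proposition 4.** For these arms:

(a) $\kappa=\Omega(1)$ and $\Phi_T=\tilde\Theta(T^{1/6})$.

(b) Suppose that, conditionally on any value of $\bar c^n$, an algorithm gives arm 3 to user $n$ at most $m$ times with probability at least $1/2$. Then $1+R^n(T)=\tilde\Omega(\sqrt T/(m+1))$.

**Remark 2.** An algorithm that stays on the Pareto front has $m=0$. PRUCB-HP, with constant regularization and weight parameters, has $m=\tilde O(1)$. Indeed, on its confidence event the best arm's index is at least $F(\bar c^n)$. After the user has pulled arm 3 a total of $k$ times, both $\|\mu_3\|_{V^{-1}}$ and the reward bonus are $\tilde O(k^{-1/2})$. The index of arm 3 therefore exceeds its true value by $\tilde O(k^{-1/2})$, while its gap is at least $1/5$.

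Both algorithms thus pay $\tilde\Omega(\sqrt T)$ per user, whereas RPI pays $\tilde O(T^{1/6})$ once $N\ge3T$. Deterministic rewards are only a convenience. Resampling each coordinate uniformly with probability $(NT)^{-3}$ makes all variances positive and changes any algorithm's regret by $O(1)$.

**Remark 3.** On this instance, $\min\{\sqrt T,1/\Delta_{\min}\}=\sqrt T$ for every user, and the hardest user has price $\Theta(T^{1/3})$. Neither gives the population's exponent $1/6$.

## 6 Conclusion

We determined the cost of learning a typical user's hidden preference on a given set of arms, and gave one policy that attains it in large populations. The characterization loses logarithmic factors and factors polynomial in $D$ and $1/\tau$, and has an additive term of order $1/\kappa$. We do not claim that the shared cost of learning the arms is optimal on each instance. Arm sets that change over time remain open.

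## Appendix A: Related Work

**Hidden preferences.** The model, the normalized estimator and the distinction between local and global exploration come from Cao et al. (2025). Cao et al. (2026) add conversational queries. Ezer et al. (2026) study linear bandits whose parameter is redrawn each round. Degenne et al. (2018) show that free observations can make regret bounded in ordinary bandits, an effect related to Proposition 2.

**Minimax and instance-dependent regret.** Foster et al. (2023) bound minimax regret through the supremum of the constrained decision-estimation coefficient over reference models. We show that, in the present model, its value at the true preference is attainable and its average is necessary. Lattimore and Szepesvári (2017) and Kirschner et al. (2021) attain the optimal coefficient of $\log T$ for a fixed linear bandit. The finite-time instance-dependent bounds of Wagenmaker et al. (2021) and Wagenmaker and Foster (2023) depend on the gaps. Our three-arm instance adapts Lattimore and Szepesvári's example against optimism. Its population exponent $1/6$ is the new part.

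**Bayes regret.** Lai (1987) finds the asymptotic Bayes regret of ordinary bandits. Rusmevichientong and Tsitsiklis (2010) find its order for linear bandits on the sphere. Atsidakou et al. (2023) give finite-time logarithmic upper bounds for optimistic algorithms. We know of no earlier matching bounds that hold uniformly over well-conditioned action sets and horizons, even for standard linear bandits.

**Regret-to-information rules.** RPI is a relative of information-directed sampling (Russo and Van Roy 2018), particularly its frequentist form with pessimistic gaps (Kirschner and Krause 2018). Unsquared ratios also arise in undiscounted experimentation with background information (Keller and Rady 2020).

## Appendix B: Proof of Proposition 1

Write $\Delta_i=\Delta_i(\theta)$. Fix $\epsilon>0$ such that $m=9D^2/\epsilon^2\le s$, and let $A_i=J_i/(\Delta_i+\epsilon)$.

Following Kiefer and Wolfowitz (1960), choose a distribution $q$ maximizing $\log\det A_q$ on the span of the ranges of the $A_i$. First-order optimality gives $\operatorname{tr}(A_q^{-1}A_i)\le D$ on that span. Hence $A_i\preceq DA_q$ for every $i$.

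Give arm $i$ mass $m\epsilon q_i/(\Delta_i+\epsilon)$. These masses total at most $m$. Add mass to arm $*$ until the total is $s$, and normalize to obtain $p$. An admissible $z$ has $m\epsilon\,z^\top A_qz\le1$. By (1),
$$(z^\top\mu_i)^2\le Dz^\top J_iz\le\frac{D^2(\Delta_i+\epsilon)}{m\epsilon}\le\frac{(\Delta_i+\epsilon)^2}{9}.$$
Thus $|z^\top(\mu_i-\mu_*)|\le(\Delta_i+2\epsilon)/3$. It follows that
$$\Delta_*(\theta+z)\le\tfrac23(\epsilon-\Delta_{\min})_+,\qquad\Delta_i(\theta+z)\le\tfrac43(\Delta_i+\epsilon).$$
Summing against the masses gives
$$s\psi_s(\theta)\le\tfrac43m\epsilon+\tfrac23s(\epsilon-\Delta_{\min})_+ .$$
The choice $\epsilon=3D/\sqrt s$ yields $6D\sqrt s$. This is at most $18D^2/\Delta_{\min}$ when $s\le9D^2/\Delta_{\min}^2$. For larger $s$, the choice $\epsilon=\Delta_{\min}$ yields $12D^2/\Delta_{\min}$. ∎

## Appendix C: Analyses for Section 3

Fix a user and drop the superscript $n$, except in $R^n(T)$. Definition 2 implies $\tau D\le1/12$.

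### Proof of Lemma 1

Let $f(\theta)=\sum_{k\le t}\Delta_{a_k}(\theta)$ and $V=V_t$. The random function $f$ is convex and satisfies $0\le f(\theta)\le T\|\theta\|_1$. Also $\mathbb Ef(\bar c)\le R^n(T)$.

**Step 1 (Removing the conditioning).** Let $\mathbb Q$ be the law under which this user's $Z$'s are unconditioned normals. Extend the algorithm arbitrarily to the additional ratings this allows. The true law is $\mathbb Q(\cdot\mid B)$, where $B$ is the event that all $D(T+1)$ coordinates lie in $[-b,b]$. We have
$$\mathbb Q(B^c)\le2D(T+1)e^{-9\ell/2}\le(3DT)^{-3}.$$
Consequently $\mathbb EX\le2\mathbb E_{\mathbb Q}X$ for every $X\ge0$. The $L^2(\mathbb Q)$ norm of $f(\bar c)$ is at most $T(1+\tau D)\le2T$. Applying Cauchy–Schwarz on $B^c$ gives
$$\mathbb E_{\mathbb Q}f(\bar c)\le R^n(T)+1. \tag{2}$$

**Step 2 (The final posterior).** Let $\mathcal H$ consist of all observations through round $t$ and the algorithm's internal randomness. It determines $f$ and $V$. Under $\mathbb Q$, each observation with $x_k\ne0$ satisfies $y_k\sim\mathcal N(\bar c^\top x_k,\tau^2)$ given $\bar c$, $x_k$ and the past. No other factor of the likelihood involves $\bar c$. The posterior is therefore Gaussian with covariance $\tau^2V^{-1}$. Writing $\hat\theta$ for its mean,
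$$\bar c=\hat\theta+\tau V^{-1/2}Z,$$
where $Z$ is standard normal and independent of $\mathcal H$.

Put $\phi(w)=f(\hat\theta+\tau V^{-1/2}w)$ and $\eta=1/(4\sqrt{D\ell})$, so that $\gamma=\tau\eta/2$. Let $Z'$ be an independent standard normal vector and $Y=Z+\eta Z'$. Lemma 5 gives
$$\mathbb E_{\mathbb Q}\max_{\|z\|_V\le\gamma}f(\bar c+z)=\mathbb E_{\mathbb Q}\max_{\|v\|_2\le\eta/2}\phi(Z+v)\le2\,\mathbb E_{\mathbb Q}\phi(Y). \tag{3}$$

**Step 3 (Comparing two Gaussians).** The ratio of the density of $Y$ to that of $Z$ at $w$ is at most $\exp(\eta^2\|w\|_2^2/2)$. This is at most 2 when $\|w\|_2\le1/\eta$. A union bound over coordinates gives
$$\mathbb Q(\|Y\|_2>1/\eta)\le2De^{-4\ell}\le(3DT)^{-3}.$$
Since $V\succeq I$, the variable $\phi(Y)=f(\bar c+\eta\tau V^{-1/2}Z')$ has $L^2$ norm at most $T(1+2\tau D)\le2T$. Split according to whether $\|Y\|_2\le1/\eta$, and use Cauchy–Schwarz on the tail:
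$$\mathbb E_{\mathbb Q}\phi(Y)\le2\,\mathbb E_{\mathbb Q}f(\bar c)+1.$$
By (2), the right side of (3) is at most $4R^n(T)+6$. Returning to the true law costs a factor of 2. ∎

### Proof of Theorem 1

**Step 1 (A mixture from the algorithm's pulls).** Fix $1\le t\le T$, and let $\xi_i$ count this user's pulls of arm $i$ through round $t$. By Lemma 4, with probability at least $1-1/(DT)$,
$$V_t\preceq2\sum_i\xi_iJ_i+9D\ell\,I. \tag{4}$$
Choose $p^\circ$ with $J_{p^\circ}\succeq\kappa I$, and define
$$M_t=2t+\frac{9D\ell}{\kappa},\qquad p=\frac{2\xi+(9D\ell/\kappa)p^\circ}{M_t},\qquad s_t=\frac{M_t}{\gamma^2}.$$
The number $s_t$ is deterministic. On (4) we have $V_t\preceq M_tJ_p$. Every $z$ admissible for $(p,s_t)$ then satisfies $\|z\|_{V_t}\le\gamma$. In particular $\|z\|_1\le1$, so all gaps at $\bar c+z$ are at most 2. Hence
$$s_t\psi_{s_t}(\bar c)\le\gamma^{-2}\Big(2\max_{\|z\|_{V_t}\le\gamma}\sum_{k\le t}\Delta_{a_k}(\bar c+z)+\frac{18D\ell}{\kappa}\Big).$$
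By Proposition 1, the failure of (4) contributes at most $6\sqrt{s_t}/T\le6s_t/T$ in expectation. Lemma 1 now gives
$$\mathbb E\,s_t\psi_{s_t}(\bar c)\le108\,\gamma^{-2}\big(R^n(T)+D\ell/\kappa\big). \tag{5}$$

**Step 2 (All time scales).** Let $t$ range over the powers of two in $[1,T]$. Consecutive values of $s_t$ have ratio at most 2, and the last exceeds $T$. For $s\le s_1$, Proposition 1 gives $s\psi_s\le6D\sqrt{s_1}\le6s_1$, since $s_1\ge D^2$. Monotonicity of $\psi_s$ therefore yields
$$\Psi_T(\bar c)\le6s_1+2\sum_ts_t\psi_{s_t}(\bar c).$$
There are $O(\ell)$ terms. Apply (5) and substitute $\gamma^{-2}=64D\ell/\tau^2$. ∎

## Appendix D: Analyses for Section 4

For every $p$ and $z$,
$$\Delta_p(\theta+z)+\Delta_p(\theta-z)\ \ge\ F(\theta+z)+F(\theta-z)-2F(\theta)\ \ge\ \Delta_*(\theta+z). \tag{6}$$
The first inequality uses $\theta^\top\mu_p\le F(\theta)$. The second holds because the middle expression equals $\Delta_*(\theta+z)+\Delta_*(\theta-z)$.

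### Proof of Lemma 2

Write $\Delta_j=\Delta_j(\theta)$. If $\|z\|_V\le4\beta$, then
$$G\ge(\theta\pm z)^\top(\mu_j-\mu_*)=-\Delta_j\pm z^\top(\mu_j-\mu_*).$$
Every $\theta'\in\mathcal E$ has $\|\theta'-\theta\|_V\le2\beta$. Taking $z=2(\theta'-\theta)$ gives
$$|(\theta'-\theta)^\top(\mu_j-\mu_*)|\le(\Delta_j+G)/2.$$
Apply this to both $i$ and $j$ to obtain $\theta'^\top(\mu_j-\mu_i)\le\frac32\Delta_i-\frac12\Delta_j+G$. Since $\|\theta'\|_1\le1$, replacing the means by their estimates adds at most $w_i+w_j$. Thus
$$U_i\le\tfrac32\Delta_i+G+2w_i+M,\qquad M=\max_j\big(2w_j-\tfrac12\Delta_j\big).$$
At a global step, $2w_i<U_i/4$ for every $i$. Rearranging gives
$$U_i\le2\Delta_i+\tfrac43(G+M).$$
It follows that $2w_j\le\frac12\Delta_j+\frac13(G+M)$ for every $j$. Hence $M\le(G+M)/3$, that is, $M\le G/2$. Substituting this proves the lemma. ∎

### Proof of Lemma 3

Let $P=\Psi_T(\theta)+1$. If $G\le3P/T$, Lemma 2 shows that arm $*$ has ratio at most $TU_*\le6P$.

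Otherwise let $s=3P/G<T$. By Definition 1, some $p$ satisfies $\Delta_p(\theta+z)\le P/s$ for all admissible $z$. For $\|z\|_V\le4\beta$,
$$z^\top J_pz\le\|z\|_V^2\operatorname{tr}(V^{-1}J_p)\le16\beta^2\iota_p.$$
If $16\beta^2s\,\iota_p\le1$, all these $z$ would be admissible. Then (6) would give $G\le2P/s=2G/3$, a contradiction. Therefore $\iota_p>1/(16\beta^2s)$.

Since $z=0$ is admissible, Lemma 2 gives $U_p\le2P/s+2G=8P/s$. The smallest ratio is at most the ratio of the $p$-averages, which is at most $128\beta^2P$. ∎

### Proof of Theorem 2

**Step 1 (The good event).** Given the past and the current reward vector, $y$ lies in $[0,1]$ and has mean $(\bar c^n)^\top x$. Its noise is therefore $\frac12$-sub-Gaussian. Apply Lemma 6 to each user with $\delta=1/(N^2T)$. Apply Hoeffding's inequality to each arm, coordinate and sample size up to $NT$. Apply Lemma 4 to each arm's reward sequence with $m=NT$ and $\delta=1/(KNT)$. Each of the three conditions defining $\mathcal G$ then fails with probability at most $1/(NT)$. Thus $\mathcal G^c$ contributes at most 3 to the regret.

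**Step 2 (Initial and local steps).** The initial pulls cost at most $K$. On $\mathcal G$, every later pull of an arm $a$ costs at most $U_a$. By Cauchy–Schwarz over the arms, the local steps cost at most
$$\sum8\sqrt{L/m_a}\le16\sqrt{LKNT}.$$

**Step 3 (Global steps).** By Lemma 3 and $V\succeq I$, a global step for user $n$ costs, on $\mathcal G$, at most
$$128\beta^2\big(\Psi_T(\bar c^n)+1\big)\Big(4\operatorname{tr}(V^{-1}J_a)+\frac1T+\frac{3\lambda D}{m_a}\Big).$$
The trace is the conditional expectation of $\|x\|^2_{V^{-1}}\in[0,1]$. For each user,
$$\sum_t\|x_t\|^2_{V_{t-1}^{-1}}\le2\sum_t\log\big(1+\|x_t\|^2_{V_{t-1}^{-1}}\big)=2\log\det V_T\le2DL.$$
The first two terms therefore contribute $O(D^2L^2\sum_n(\Psi_T(\bar c^n)+1))$ in expectation.

The sum of $1/m_a$ over all noninitial pulls is at most $KL$, and $\Psi_T\le6D\sqrt T$ by Proposition 1. The last term therefore contributes $O(D^4L^3K\sqrt T)$. Adding the contributions completes the proof. ∎

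## Appendix E: Analyses for Section 5

### Proof of Proposition 2

Put all mass on $*$. By (1), $J_*\succeq\sigma^2I/D$, so admissible vectors have norm at most $\rho=\sqrt{D/(\sigma^2s)}$. Lemma 5 gives
$$\psi_s(\theta)\le2\,\mathbb E\Delta_*(\theta+2\rho Z')=2\big(\mathbb EF(\theta+2\rho Z')-F(\theta)\big).$$
The right side is nonnegative. When averaging over $\theta=\bar c$, we may therefore remove the conditioning in Definition 2 at the cost of a factor of 2.

Let $\tau'=\sqrt{\tau^2+4\rho^2}$. The function $F$ is subadditive and positively homogeneous, so
$$\mathbb EF(c_0+\tau'Z)-\mathbb EF(c_0+\tau Z)\le(\tau'-\tau)\,\mathbb E\|Z\|_1\le2\rho^2D/\tau.$$
Hence $\mathbb E\,s\psi_s(\bar c)\le8D^2/(\tau\sigma^2)$. Sum over the powers of two in $[1,T]$ using monotonicity, and use Proposition 1 for $s\le1$. ∎

### Proof of Proposition 3

For small $h$, the arms include points near $D$ fixed linearly independent vectors of $\mathcal U$. By (1), $\kappa=\Omega(1)$.

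Every mean preference $\theta$ has coordinates in $[\frac7{16D},\frac9{16D}]$. Its direction $e=\theta/\|\theta\|_2$ therefore lies in $\mathcal U$, at a constant distance from the boundary. The gaps are
$$\Delta_v(\theta)=\tfrac14\|\theta\|_2\Big(\|v-e\|_2^2-\min_{v'}\|v'-e\|_2^2\Big),$$
and the minimum over arms is at most $h^2$. Let $\epsilon=\max\{h^2,\sigma^2,T^{-1/2}\}$. We show that $\Phi_T=\tilde\Theta(1/\epsilon)$.

**Lower bound.** Since $\Phi_T\ge1$, we may assume that $\epsilon$ is below a small constant. Let $s=1/(192\epsilon^2)\le T$. For any $p$, put $a=\sum_vp_v\|v-e\|_2^2$. If $a\ge2\epsilon$, then $\Delta_p(\theta)\ge\|\theta\|_2\epsilon/4$.

Otherwise choose $z\perp\theta$ with $\|z\|_2^2=4\epsilon\|\theta\|_2^2$. Every reward has norm at least $1/4$, so
$$z^\top J_pz\le16\|z\|_2^2(a+\sigma^2)\le192\epsilon^2.$$
Thus $\pm z$ are admissible. The directions of $\theta\pm z$ lie in $\mathcal U$, which gives
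$$F(\theta\pm z)\ge\tfrac12\|\theta\|_2\sqrt{1+4\epsilon}\,(1-\epsilon/2)\ge\tfrac12\|\theta\|_2(1+\epsilon).$$
As $F(\theta)\le\|\theta\|_2/2$, inequality (6) gives $\max_\pm\Delta_p(\theta\pm z)\ge\|\theta\|_2\epsilon/2$. The two cases together show that $s\psi_s(\theta)=\Omega(1/\epsilon)$.

**Upper bound.** Propositions 1 and 2 give the bounds $\sqrt T$ and $\sigma^{-2}$. For the remaining bound, suppose that $\Delta_{\min}(\theta)\le\delta\le h^2$. The two best arms $v,v'$ are then within $O(h)$ of $e$, and $|e^\top(v-v')|=O(\delta)$.

There are $O(K)$ pairs of arms at distance $O(h)$. Each pair confines $e$ to a cap of radius $O(h)$ and to a slab through the origin of width $O(\delta/h)$. Their intersection has area $O(h^{D-3}\delta)$. The direction $e$ has density $\tilde O(1)$, so
$$\mathbb P(\Delta_{\min}\le\delta)=\tilde O(\delta/h^2).$$
This also holds trivially for $\delta>h^2$. Integrating gives $\mathbb E\min\{\sqrt T,1/\Delta_{\min}\}=\tilde O(h^{-2})$, and Proposition 1 completes the proof. ∎

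### Proof of Proposition 4

The direction of arm 3 makes a constant angle with those of arms 1 and 2. Hence $J_3+J_*\succeq c_1I$ for a constant $c_1>0$, and $\kappa=\Omega(1)$.

For a mean preference $\theta$, let $u=\theta(1)-\theta(2)$. The gap between arms 1 and 2 is $2h|u|$, and $\Delta_3(\theta)\ge1/5$. The density of $u$ is symmetric, unimodal, supported in $[-1,1]$, and bounded by $1/\tau$. In particular, $\mathbb P(|u|\le\rho)\ge\rho$ for $\rho\le1$.

Let $z_\rho=\rho(1,-1)$. Direct calculation gives
$$z_\rho^\top J_3z_\rho=\rho^2,\qquad z_\rho^\top J_iz_\rho\le\rho^2/T\quad(i=1,2). \tag{7}$$
If $|u|\le\rho$, then (6) shows that every $p$ satisfies
$$\max_\pm\Delta_p(\theta\pm z_\rho)\ge h(2\rho-|u|)\ge h\rho. \tag{8}$$

**Part (a), lower bound.** Let $m=T^{1/3}$ and $\rho=(2m)^{-1/2}$, and suppose that $|u|\le\rho$. If $Tp_3\ge m$, then $T\Delta_p(\theta)\ge m/5$. Otherwise (7) makes $\pm z_\rho$ admissible at $s=T$, and (8) gives a total cost of at least $Th\rho\ge m/12$. Therefore $\mathbb E\Psi_T\ge\rho m/12=\Omega(T^{1/6})$.

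**Part (a), upper bound.** Let $m=C_1\min\{u^{-2},T^{1/3}\}$ for a large constant $C_1$. For $s<2m$, Proposition 1 gives $s\psi_s=O(m)$.

For $s\ge2m$, put probability $m/s$ on arm 3 and the rest on $*$. Admissible vectors then satisfy $\|z\|_1\le\sqrt{2/(c_1m)}\le1/5$, so arm 3 does not overtake $*$ at $\theta+z$. Consequently
$$s\psi_s(\theta)\le2m+2Th\Big(\sqrt{2/(c_1m)}-|u|\Big)_+=O(m).$$
Thus $\Psi_T(\theta)=O(\min\{u^{-2},T^{1/3}\})$. Its expectation is $O(T^{1/6}/\tau)$.

**Part (b).** Let $\rho=\gamma/\sqrt{m+3}$. If the user pulls arm 3 at most $m$ times, (7) gives $\|z_\rho\|^2_{V_T}\le\rho^2(m+3)=\gamma^2$. This event and $|u|\le\rho$ hold together with probability at least $\rho/2$. Apply (8) to the empirical distribution of the user's pulls. Lemma 1 yields
$$8R^n(T)+12\ge\frac{Th\rho^2}{2}=\frac{\gamma^2\sqrt T}{16(m+3)}.\qquad∎$$

## Appendix F: Supplemental Lemmas

**Lemma 4 (Gram matrices).** Let $x_1,\dots,x_m$ be adapted vectors in the unit ball of $\mathbb R^D$. Put $W_k=\sum_{j\le k}x_jx_j^\top$ and $\bar W_k=\sum_{j\le k}\mathbb E[x_jx_j^\top\mid\mathcal F_{j-1}]$. If $\lambda\ge2\log(2(3m)^D/\delta)+4$, then with probability at least $1-\delta$, for all $k\le m$,
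$$W_k\preceq2\bar W_k+\lambda I,\qquad\bar W_k\preceq2W_k+\lambda I.$$

*Proof.* A variable $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. For a unit vector $v$, both $\exp(v^\top(W_k-2\bar W_k)v)$ and $\exp(v^\top(\bar W_k/2-W_k)v)$ are therefore supermartingales. Apply Ville's inequality on a $1/m$-net of the sphere with at most $(3m)^D$ points. The matrices $W_k-2\bar W_k$ and $\bar W_k-2W_k$ have norm at most $2m$. Passing from the net to the sphere thus changes their quadratic forms by at most 4. ∎

**Lemma 5 (From a maximum to a Gaussian average).** If $\phi:\mathbb R^D\to[0,\infty)$ is convex and $Z$ is standard normal, then
$$\max_{\|v\|_2\le\rho}\phi(w+v)\le2\,\mathbb E\phi(w+2\rho Z).$$

*Proof.* For a unit vector $e$, we have $\mathbb E[2\rho Z\mid e^\top Z>0]=\rho'e$, where $\rho'=2\rho\sqrt{2/\pi}\ge\rho$. Jensen's inequality and nonnegativity give $\phi(w+\rho'e)\le2\mathbb E\phi(w+2\rho Z)$. A convex function attains its maximum over a ball on the boundary. ∎

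**Lemma 6 (Abbasi-Yadkori et al. 2011, Theorem 2).** Let $D\ge2$ and $y_t=\theta^\top x_t+\varepsilon_t$. Suppose that $\|\theta\|_2\le1$, that $x_t$ is predictable with $\|x_t\|_2\le1$, and that $\varepsilon_t$ is adapted and conditionally $\frac12$-sub-Gaussian. Put $V_t=I+\sum_{k\le t}x_kx_k^\top$ and $\hat\theta_t=V_t^{-1}\sum_{k\le t}y_kx_k$. With probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\tfrac12\sqrt{D\log((1+t)/\delta)}+1 .$$
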